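# The Limit of Boosting: 1/2 Is the Optimal Ratio for Computing Equilibria of Convex-Submodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary points of a monotone DR-submodular function guarantee half of the optimum. Boosting with a non-oblivious function raises this ratio to $1-1/e$ in offline, online, bandit and minimax optimization. We show that the improvement is computationally out of reach for equilibria of zero-sum games. Let the payoff be convex for the minimizer and monotone DR-submodular for the maximizer. We seek a pair of points at which the minimizer plays a best response and the maximizer earns an $\alpha$ fraction of its best response, both up to an additive $\epsilon$. Unboosted gradient steps find such a pair for $\alpha=1/2$, and the boosted gradient shows that one exists for $\alpha=1-1/e$. We prove that for every $\alpha\in(1/2,1-1/e]$ the problem is PPAD-complete at constant $\epsilon$ and requires $2^{\Omega(\sqrt n)}$ queries, where $n$ is the maximizer's dimension. The lower bounds hold for a linear minimizer, a cardinality constraint and multilinear extensions. Above $1-1/e$, a solution need not exist. For $\gamma$-weakly DR-submodular payoffs, the two thresholds are exactly $\gamma^2/(1+\gamma^2)$ and $1-e^{-\gamma}$.

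## 1 Introduction

Continuous DR-submodular functions are non-concave objectives for which first-order methods have global guarantees. In the monotone case, every stationary point over a convex set is a $1/2$-approximation (Hassani et al., 2017), while the best ratio attainable with polynomially many queries is $1-1/e$. Zhang et al. (2024) closed this gap for gradient ascent. They replace the objective $f$ by a non-oblivious function $F$ with
$$\nabla F(y)=\int_0^1e^{z-1}\nabla f(zy)\,dz,$$
and obtain the ratio $1-1/e$ in four settings.

Their fourth setting is the convex-submodular problem $\min_x\max_y f(x,y)$ of Adibi et al. (2022). There, boosted gradient descent-ascent returns a good strategy $x$ for the minimizer, but its guarantee does not provide a pair of strategies that respond well to each other. Unboosted methods do provide one: a first-order equilibrium can be computed efficiently (Nouiehed et al., 2019), and at such a pair the minimizer is optimal and the maximizer is within a factor $1/2$ of optimal. The rest points of the boosted dynamics have the same property with factor $1-1/e$, and they exist by Brouwer's theorem. This leads to the following question.

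> *Can boosting, or any other efficient method, compute an equilibrium of a convex-submodular game with a ratio better than $1/2$?*

We prove that the answer is no, unconditionally in the oracle model and, for explicitly given games, unless PPAD is solvable in polynomial time. The usual sources of hardness do not apply here. Each player's requirement alone can be met in polynomial time, and so can first-order stationarity for both players.

To hold the maximizer to $1/2$, the minimizer's reply to $y$ must turn $y$ into a bad stationary point, with a much better point nearly disjoint from $y$. No continuous rule can supply such a point for every $y$. We construct an *evasive map* that supplies one except where $y$ encodes a solution of a PPAD-complete problem. We then design a payoff under which the minimizer is indifferent among many replies, so that a small perturbation makes it follow this map.

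**Contributions.**

1. For every $\alpha>1/2$, computing an equilibrium of ratio $\alpha$ at constant accuracy is PPAD-hard and needs $2^{\Omega(\sqrt n)}$ queries (Theorem 10). This is our main result. It covers uniform and partition matroids, multilinear extensions, and teams of independent agents (Corollary 13).
2. For $\gamma$-weakly DR-submodular payoffs, the same hardness starts at $\gamma^2/(1+\gamma^2)$ (Theorem 14), and guaranteed existence ends at $1-e^{-\gamma}$ (Proposition 9). Thus the stationary-point ratio of $f$ is the exact threshold of tractability, and that of $F$ is the exact threshold of existence.
3. If the maximizer may play a correlated mixture of points, the ratio $1-e^{-\gamma}$ becomes tractable (Proposition 15).

**Table 1.** Monotone convex-submodular games with $\gamma=1$.

| Output | Ratio | Status | Reference |
|---|---|---|---|
| Minimizer's strategy only | $1-1/e$ | polynomial time | Zhang et al. (2024) |
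| Equilibrium | $\alpha\le1/2$ | polynomial time | known methods; Prop. 8 |
| **Equilibrium** | $1/2<\alpha\le1-1/e$ | **PPAD-complete** | **Thm. 10**, Prop. 9 |
| Equilibrium | $\alpha>1-1/e$ | need not exist | Prop. 9 |
| Equilibrium, correlated maximizer | $1-1/e$ | polynomial time | Prop. 15 |

### 1.1 Related Works

**Non-Oblivious Search.** Filmus and Ward (2014) reached $1-1/e$ over a matroid by local search on an auxiliary set function. Zhang et al. (2024) gave the continuous counterpart, which Pedramfar and Aggarwal (2024) abstracted as upper-linearizability. Aggarwal and Du (2026) used this approach to reach $2\sqrt3-3$ for non-monotone objectives over down-closed sets. These results concern optimization and regret.

**Minimax Optimization of Convex-Submodular Functions.** Wilder (2018) computes approximately max-min mixed strategies in submodular zero-sum games. Adibi et al. (2022) define approximate saddle points through the duality gap. They show that finding one is NP-hard at every ratio when the maximizer must output a single set, and therefore ask only for the minimizer's strategy. Their ratio $1/2$ for general matroids was raised to $1-1/e$ by Zhang et al. (2024). We allow fractional points and require mutual approximate best responses.

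**Complexity of Min-Max Problems.** When neither player faces a convex problem, first-order equilibria are PPAD-hard (Daskalakis et al., 2021; Bernasconi and Castiglioni, 2026) and need exponentially many queries (Bernasconi et al., 2026). In our games first-order equilibria are easy, and the hardness comes from their quality.

**Hard Fixed-Point Instances.** Our construction borrows several ideas. The rule that moves forward on a path and backward beside it is due to Hirsch et al. (1989). Rubinstein (2016) used error-correcting codes to obtain hardness at constant precision. Gao et al. (2024) amplified the gap in Sperner's lemma by a different recursion, at exponentially small precision. Our payoff is modeled on the bad local maximum of Hassani et al. (2017), and making it exactly flat in a neighborhood follows Vondrák (2013).

## 2 Preliminaries

### 2.1 Continuous Submodularity

**Weak DR-Submodularity:** Fix a rational $\gamma\in(0,1]$. A differentiable $g:[0,1]^n\to\mathbb R_+$ is *monotone $\gamma$-weakly DR-submodular* if $\nabla g(y)\ge\gamma\nabla g(y')\ge0$ whenever $y\le y'$. This class is closed under sums.

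**DR-Submodularity:** This is the case $\gamma=1$. For a $C^2$ function it means that all first partial derivatives are nonnegative and all second ones are nonpositive. Such a function restricts to a monotone submodular function on $\{0,1\}^n$. Conversely, the multilinear extension of a monotone submodular set function is monotone DR-submodular.

**Lemma 1** (Hassani et al., 2017; Zhang et al., 2024, Section 3.1). *For a monotone $\gamma$-weakly DR-submodular $g\ge0$ and all $y,y'\in[0,1]^n$,*
$$\langle\nabla g(y),y'-y\rangle\ge\gamma g(y')-(\gamma+\gamma^{-1})g(y),\tag{1}$$
$$\Big\langle\int_0^1e^{\gamma(z-1)}\nabla g(zy)\,dz,\;y'-y\Big\rangle\ge(1-e^{-\gamma})g(y')-g(y).\tag{2}$$

Inequality (2) is stated there for $g(0)=0$. Applying it to $g-g(0)$ gives the form above.

### 2.2 Notations and Concepts

**Vectors and Constraints:** We write $y(A)=\sum_{i\in A}y_i$ and $z_+=\max\{z,0\}$, and $\odot$ is the coordinatewise product. The cardinality polytope is $\mathcal C_k=\{y\in[0,1]^n:\|y\|_1\le k\}$, and $t(y)=\|y\|_1/k$. When $[n]$ is split into $k$ blocks of size $p$, the product of the $k$ probability simplices is denoted by $\Delta_p^k\subseteq\mathcal C_k$.

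**Assumption 2.** The sets $\mathcal K\subset\mathbb R^d$ and $\mathcal C\subseteq[0,1]^n$ are nonempty, compact and convex, with diameters at most $R$. The payoff $f:\mathcal K\times[0,1]^n\to\mathbb R_+$ is $L$-Lipschitz and $L$-smooth, where $L,R\ge1$. For every $y\in\mathcal C$, $f(\cdot,y)$ is convex. For every $x\in\mathcal K$, $f(x,\cdot)$ is monotone $\gamma$-weakly DR-submodular.

**Definition 3.** For $\alpha,\epsilon\in[0,1]$, a pair $(x,y)\in\mathcal K\times\mathcal C$ is an *$(\alpha,\epsilon)$-equilibrium* if
$$f(x,y)\le\min_{x'\in\mathcal K}f(x',y)+\epsilon\qquad\text{and}\qquad f(x,y)\ge\alpha\max_{y'\in\mathcal C}f(x,y')-\epsilon.$$

**Computational Models:** In the oracle model, a query returns $f$ and $\nabla f$ at any point of $\mathcal K\times[0,1]^n$. Query lower bounds apply to randomized algorithms with success probability at least $2/3$. In the explicit model, $\mathcal K$ and $\mathcal C$ are rational polytopes, $f$ and $\nabla f$ have polynomial-time evaluators, and $L,R,1/\epsilon$ are given in unary. Assumption 2 is a promise, and PPAD-completeness means reducibility to and from the following problem.

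**End-of-Line** (Papadimitriou, 1994): A directed graph on $V=\{0,1\}^b$ has in-degrees and out-degrees at most one. A circuit returns the neighbors of any vertex, and we call one use of it an *evaluation*. A given vertex $o$ has an outgoing edge and no incoming edge. The task is to find an *end*, meaning another vertex of total degree one. This problem is PPAD-complete and needs $2^{\Omega(b)}$ evaluations (Appendix A).

We assume that there is no cycle of length at most $10$, since the edges of such cycles can be recognized locally and ignored. A vertex is *safe* if no end is within undirected distance $5$ of it. From an unsafe vertex, $O(1)$ evaluations find an end.

## 3 Derivation of the Evasive Map

Our aim is a smooth map $G:\mathcal C_k\to\Delta_p^k$ such that $G(y)$ is nearly disjoint from $y$ unless $y$ reveals an end. We first work with sparse weight vectors in exponential dimension and then pass to polynomial dimension.

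### 3.1 Avoiding a Weight Vector

The first labeling misses a constant amount of weight, even when its input is perturbed.

**Lemma 4** (Proof in Appendix B.1). *There is a map $\ell_0:\{w\in\mathbb R_+^V:\|w\|_1\le1\}\to V$ with the following property. If $w$ is supported on safe vertices, then $\Lambda=\{\ell_0(w'):\|w'-w\|_1\le10^{-3}\}$ satisfies $|\Lambda|\le3$ and $w(\Lambda)\le0.99$.*

We amplify this gap until the number of labels times their largest weight is arbitrarily small.

**Lemma 5** (Proof in Appendix B.2). *For every $\xi\in(0,1)$ there are integers $r,m$ and a rational $\sigma>0$, depending only on $\xi$, and a map*
$$\ell:\{w\in\mathbb R_+^U:\|w\|_1\le3\}\to U,\qquad U=V^r\times[4m],$$
*with the following property. Call a label $u\in U$ safe if its $r$ vertices are safe. If $w$ is supported on safe labels, then $\Lambda=\{\ell(w'):\|w'-w\|_1\le\sigma\}$ satisfies*
$$|\Lambda|\le\xi m\qquad\text{and}\qquad w_u\le2/m\quad\text{for all }u\in\Lambda.$$
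*On vectors with $O(1)$ nonzero entries, $\ell$ is computed in polynomial time with $O(1)$ evaluations.*

### 3.2 Encoding and Smoothing

A concatenated code represents the labels by nearly disjoint sets.

**Lemma 6** (Proof in Appendix B.3). *Let $p>288m^4$ be a fixed prime. There are $k=\Theta(b^2)$, $n=pk$, and efficiently computable sets $A_u\subseteq[n]$ for $u\in U$, with $\mathbf 1_{A_u}\in\Delta_p^k$, such that the following holds. For $y\in[0,1]^n$ with $t(y)\le2$, the set $H(y)=\{u:y(A_u)\ge k/m\}$ can be listed in polynomial time, and*
$$|H(y)|<3m,\qquad\sum_{u\in H(y)}y(A_u)\le3k.$$

Averaging the encoded label over small random perturbations gives the map we need.

**Theorem 7** (Proof in Appendix B.4). *For every $\xi\in(0,1)$ there are positive integers $m,p,C$ such that each End-of-Line instance yields $k=\Theta(b^2)$, $n=pk$ and a twice continuously differentiable $G:[0,1]^n\to[0,1]^n$ with these properties.*

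*(i) $G(\mathcal C_k)\subseteq\Delta_p^k$, and $G(y)=0$ when $t(y)\ge3/2$. Moreover, $|\partial_jG_i|\le C/k$ and $|\partial_j\partial_{j'}G_i|\le C/k^2$.*

*(ii) $G$ and its Jacobian are computed in polynomial time with $O(1)$ evaluations.*

*(iii) For each $y\in\mathcal C_k$, either an end is computed from $y$ at the same cost, or $y$ is **evaded**, meaning that the support $J$ of $G(y)$ satisfies*
$$|J|\le\xi mk,\qquad y(J)\le3\xi k,\qquad\langle G(y),y\rangle\le3k/m.\tag{3}$$

**Remark.** The derivative bounds in (i) have the same order as those of a fixed concave function of $t(y)$. We can therefore insert $G$ into a DR-submodular payoff with a weight independent of $n$, which is why our lower bounds hold at constant accuracy.

## 4 Applications to Convex-Submodular Games

### 4.1 Tractability and Existence

The first statement combines (1) with the regularization approach of Nouiehed et al. (2019). We include it for completeness.

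**Proposition 8** (Proof in Appendix C.1). *Under Assumption 2, a $(\frac{\gamma^2}{1+\gamma^2},\epsilon)$-equilibrium can be computed with $\mathrm{poly}(L,R,1/\epsilon)$ gradient queries, projections onto $\mathcal K$, and linear optimizations over $\mathcal C$.*

The boosted gradient determines when equilibria exist.

**Proposition 9** (Proof in Appendix C.2). *Under Assumption 2, a $(1-e^{-\gamma},0)$-equilibrium exists, and finding a $(1-e^{-\gamma},\epsilon)$-equilibrium reduces to End-of-Line. For every $\alpha>1-e^{-\gamma}$, there are $\epsilon>0$ and a game on two simplices that satisfies Assumption 2 and has no $(\alpha,\epsilon)$-equilibrium.*

### 4.2 Hardness for DR-Submodular Payoffs

**Theorem 10.** *Let $\gamma=1$. For every $\alpha>1/2$ there are constants $\epsilon>0$ and $p$ such that finding an $(\alpha,\epsilon)$-equilibrium is PPAD-hard and requires $2^{\Omega(\sqrt n)}$ queries. This holds even if*

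- *$f$ takes values in $[0,1]$ and is linear in $x$;*
- *$\mathcal K$ is a product of $n^{O(1)}$ simplices of constant dimension;*
- *$\mathcal C$ is any prescribed polytope with $\Delta_p^k\subseteq\mathcal C\subseteq\mathcal C_k$, where $n=pk$.*

*In particular, the problem is PPAD-complete for $1/2<\alpha\le1-1/e$.*

Choose $\zeta<(\alpha-1/2)/64$ with $1/\zeta$ a positive integer. Apply Theorem 7 with $\xi=\zeta^3/24$, and set
$$\eta=\frac{12}{m\zeta},\qquad\delta=\frac{\zeta^2}{14pC},\qquad\epsilon=\delta\zeta^2,\qquad\varphi(s)=(1+10\zeta)s-2\zeta s^2.$$
Then $2\xi m\eta=\zeta^2$, and $1+2\zeta\le\varphi'\le1+10\zeta$ on $[0,2]$.

The payoff is built from the function $s+a(1+\tau-s)$. Small items of total mass $s$ contribute additively. A big item, present with probability $a$, replaces them and is worth $1+\tau$. At $(a,s)=(0,\tau)$, both kinds have the same marginal value, yet for $\tau\le1$ the value $\tau$ is at most half of $1+\tau$. The next lemma makes this indifference exact in a neighborhood.

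**Lemma 11** (Proof in Appendix C.3). *For each $\tau\in[0,1]$ there is a piecewise quadratic $h_\tau:\mathbb R_+^2\to[0,6]$ such that:*

*(a) $h_\tau$ is submodular, and is nondecreasing, concave and $3$-Lipschitz in each variable;*

*(b) $h_\tau(a,s)\ge\varphi(s+\min\{a,\zeta^2\})+\zeta(s-\tau)_+^2$ for $a,s\le1$;*

*(c) $h_\tau(a,s)=\varphi(a+s)$ if $a\le\zeta^2$ and $s\le\tau\le s+\zeta$;*

*(d) $h_\tau(a,s)\ge(1+\tau)a$ for $a\le1$.*

The minimizer chooses $\tau$ and declares which items are big. A term of weight $\delta$ rewards it for choosing the support of $G(y)$. Two obstacles remain. First, the minimizer could profit from declaring heavily used items big, so we offer it the cheaper option of deleting items at price $\eta$. Second, it has exponentially many choices, so we let it decide separately on each sample of constant size.

**The Game:** Let $D$ be a large constant, fixed in Appendix C.4, and let $\nu=(1-\zeta)p/D$. A *sample* is a tuple $T=(i_1,\dots,i_D)\in[n]^D$. An *action* is a triple $\omega=(B,Z,\tau)$, where

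- $B,Z\subseteq[D]$ are disjoint sets of big and deleted slots, with $\nu|B|\le2\xi m$;
- $\tau\in\{0,\zeta,2\zeta,\dots,1\}$.

Put $Q=[D]\setminus(B\cup Z)$, and let $I\subseteq[D]$ contain each slot $l$ independently with probability $y_{i_l}$. Define
$$\phi_T(\omega,y)=\mathbb E_I\,h_\tau\big(\nu|I\cap B|,\;\nu|I\cap Q|\big)+\eta\nu|Z|+\delta\nu\sum_{l\notin B}G_{i_l}(y).\tag{4}$$
A point $x\in\mathcal K$ specifies a distribution $x_T$ on actions for each sample. With $T$ uniform, the payoff is
$$f(x,y)=\mathbb E_T\,\mathbb E_{\omega\sim x_T}\,\phi_T(\omega,y)+\zeta\,\frac{t(y)}{1+t(y)}.\tag{5}$$

**Lemma 12** (Proof in Appendix C.4).

*(i) The payoff (5) is bounded by a constant and satisfies Assumption 2 with $\gamma=1$ and $L,R=n^{O(1)}$. All its second partial derivatives in $y$ are $O(1/k^2)$.*

*(ii) If $y\in\mathcal C_k$ is evaded and $f(x,y)\le\min_{x'}f(x',y)+\epsilon$, then*
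$$f(x,y)\le\tfrac12f(x,G(y))+31\zeta\qquad\text{and}\qquad f(x,G(y))\ge\tfrac12.$$

**Proof of Theorem 10.** Let $(x,y)$ be an $(\alpha,\epsilon)$-equilibrium of (5). Since $G(y)\in\Delta_p^k\subseteq\mathcal C$, we have $f(x,y)\ge\alpha f(x,G(y))-\epsilon$. If $y$ were evaded, Lemma 12 would give $(\alpha-1/2)/2\le32\zeta$, contrary to the choice of $\zeta$. Hence $y$ yields an end by Theorem 7(iii).

The sum in (5) has polynomially many terms and depends on the graph only through $G(y)$. So $f$ and $\nabla f$ are computed in polynomial time with $O(1)$ evaluations. This proves PPAD-hardness and the query bound $2^{\Omega(b)}=2^{\Omega(\sqrt n)}$. Dividing $f$ and $\epsilon$ by a constant puts the payoff in $[0,1]$. Completeness follows from Proposition 9. ∎

**Remark.** Rest points of the mean update of monotone boosted gradient descent-ascent (Zhang et al., 2024, Section 4.4) are $(1-1/e,0)$-equilibria. Theorem 10 shows that no choice of step sizes, averaging or extrapolation can approach them with polynomially many queries in general. Their guarantee for the minimizer's strategy is unaffected.

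The lower bounds transfer to set functions.

**Corollary 13** (Proof in Appendix C.5). *Both lower bounds of Theorem 10 hold for payoffs $\hat f(x,y)=\mathbb E_{S\sim y}f(x,S)$, where $f(x,S)$ is linear in $x$ and monotone submodular in $S$, and a query at $S$ returns $f(\cdot,S)$. They hold in each of the following cases:*

*(i) $\mathcal C=\mathcal C_k$ and $\hat f$ is the multilinear extension;*

*(ii) $\mathcal C=\Delta_p^k$, and $k$ agents independently draw one element each from their own blocks.*

**Remark.** Case (ii) is a team playing against an adversary. Every Nash equilibrium gives the team at least half the value of its best joint deviation (Vetta, 2002). Any larger constant is PPAD-hard to guarantee.

### 4.3 Hardness for Weakly DR-Submodular Payoffs

**Theorem 14** (Proof in Appendix C.6). *Let $\gamma<1$ and $\alpha>\gamma^2/(1+\gamma^2)$. For some constants $\epsilon>0$ and $p$, finding an $(\alpha,\epsilon)$-equilibrium is PPAD-hard and requires $2^{\Omega(\sqrt n)}$ queries. This holds with $\mathcal K=[0,1]^n$, $\mathcal C=\Delta_p^k$ and payoffs in $[0,1]$.*

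### 4.4 Correlated Strategies

Our lower bounds concern a single point $y$, which for set functions means independent randomization. This restriction is necessary.

**Proposition 15** (Proof in Appendix C.7). *Suppose the maximizer may play a finitely supported random point $Y\in\mathcal C$, with payoff $\mathbb Ef(x,Y)$. Then a $(1-e^{-\gamma},\epsilon)$-equilibrium can be computed with $\mathrm{poly}(L,R,1/\epsilon)$ queries and projections.*

## 5 Conclusion

For monotone convex-submodular games, unboosted gradient methods already attain the best tractable equilibrium ratio, while the non-oblivious function identifies the best ratio at which equilibria always exist. In our reduction, $\epsilon$ shrinks and the degree of the polynomial size bound grows as $\alpha$ approaches $1/2$. We have not determined the optimal trade-off between $\alpha$ and $\epsilon$. We also leave open the computational thresholds for non-monotone payoffs, and for $\gamma<1$ over down-closed sets.

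## Appendix A. Technical Lemmas

**Lemma 16** (Guruswami and Sudan, 1999). *Given $\Gamma\subseteq\mathbb F_q^2$ and an integer $1\le b'<q$, all polynomials of degree at most $b'$ whose graphs contain more than $\sqrt{b'|\Gamma|}$ points of $\Gamma$ can be listed in time polynomial in $q$.*

**Lemma 17** (Papadimitriou, 1994; Etessami and Yannakakis, 2010). *Let a map from a rational polytope to itself be polynomial-time computable, with a given Lipschitz constant. Finding a point that it moves by at most a given $\epsilon'>0$ reduces to End-of-Line.*

**Lemma 18** (folklore). *Finding an end with probability $2/3$ requires $2^{\Omega(b)}$ evaluations.*

**Proof.** Take a uniformly random simple path of length $N=\lfloor2^{b/3}\rfloor$ from $o$, and isolate all other vertices. Count the output as a final evaluation. An evaluation is *lucky* if it hits a path vertex other than $o$ that no earlier answer has named.

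Until the first lucky evaluation, the known part of the path is an initial segment that grows by at most one vertex per evaluation. The rest of the path is uniform among the vertices not yet seen. Hence one of the first $N/2$ evaluations is lucky with probability at most $N^2/(2^b-2N)=o(1)$. Without one, the end is not reached. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 4

Let $\rho(w)$ be the largest value of $w_u+w_v$ over edges $(u,v)$. Let $\kappa(\rho)$ be $100(\rho-0.95)$ clipped to $[-3,3]$.

If $\rho(w)\le0.9$, put $\ell_0(w)=o$. Otherwise call $w$ *active*, and let $(v_0,v_1)$ be its lexicographically first heaviest edge. Let $v_j$ be the vertex reached by $j$ steps from $v_0$, going backward if $j<0$ and stopping if the path runs out. Put
$$\ell_0(w)=v_j,\qquad j=\lfloor w_{v_1}+\kappa(\rho(w))\rfloor.$$

Fix $w$ supported on safe vertices, and write $\rho=\rho(w)$ and $\sigma_0=10^{-3}$. Below, $w'$ and $w''$ lie within $\ell_1$-distance $\sigma_0$ of $w$. In particular, $|\rho(w')-\rho|\le\sigma_0$.

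If $\rho\le0.9-\sigma_0$, then $\Lambda=\{o\}$, and $w_o\le\rho$ because $o$ lies on an edge.

Otherwise, index the vertices from a heaviest edge $(v_0,v_1)$ of $w$. One of its endpoints is safe and there are no short cycles. So $v_0,\dots,v_5$ are distinct, and the walk $v_{-1},\dots,v_{-4}$ can stop only at $o$.

Any two edges of $w$-weight above $1/2$ intersect. The edge selected by an active $w'$ is therefore $(v_i,v_{i+1})$ for some $i\in\{-1,0,1\}$. Its label is $v_{\lfloor\mathrm{pos}(w')\rfloor}$, where
$$\mathrm{pos}(w')=i+w'_{v_{i+1}}+\kappa(\rho(w')).$$
For the same reason, two active vectors $w',w''$ select equal or consecutive edges. If the edges are equal, the positions differ by at most $202\sigma_0$. If they are $(v_i,v_{i+1})$ and $(v_{i+1},v_{i+2})$ respectively, then $w_{v_i},w_{v_{i+2}}<0.1+\sigma_0$. This gives
$$w'_{v_{i+1}}>0.8-2\sigma_0,\qquad w''_{v_{i+2}}<0.1+2\sigma_0,$$
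so the positions differ by at most $0.3+204\sigma_0<1$. Thus the labels of all active vectors lie on one edge, and $|\Lambda|\le3$.

We bound the weight in three cases.

- **$\rho>0.99$.** Every $w'$ is active with $\kappa=3$. So $\Lambda\subseteq\{v_2,\dots,v_5\}$, and $w(\Lambda)\le1-\rho$.
- **$0.9+\sigma_0<\rho\le0.99$.** Every $w'$ is active. So $\Lambda$ lies on one edge, and $w(\Lambda)\le\rho$.
- **$|\rho-0.9|\le\sigma_0$.** Here $\kappa=-3$, so $\Lambda\subseteq\{o,v_{-1},\dots,v_{-4}\}$. If $v_0=o$, then $\Lambda=\{o\}$ has weight at most $\rho$. Otherwise $\Lambda$ contains neither $v_0$ nor $v_1$, and has weight at most $1-\rho$. ∎

### B.2 Proof of Lemma 5

Choose $r$ and then a rational $\beta>0$ with $3(0.99)^r+3^r\beta\le\xi/4$. Choose $m\ge2\cdot3^r/\xi$, and let $\sigma=\min\{\beta/2000,\,1/(2m)\}$.

For a prefix $\pi\in V^j$, let $w[\pi]$ be the total weight of the labels that begin with $\pi$. For $j<r$, define $w^\pi\in\mathbb R_+^V$ by
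$$w^\pi_v=\frac{w[\pi v]}{w[\pi]+\beta}.$$
To compute $\ell(w)$, start from the empty prefix and append $\ell_0(w^\pi)$ to the current prefix $\pi$, doing so $r$ times. Then append the least $i\in[4m]$ with $w_{(\pi,i)}\le1/m$, which exists because $\|w\|_1\le3$. Only vertices within constant distance of those appearing in the support are inspected.

Fix $w$ supported on safe labels. If $\|w'-w\|_1\le\sigma$, then $\|w'^\pi-w^\pi\|_1\le2\sigma/\beta\le10^{-3}$. By Lemma 4, each prefix $\pi$ of length less than $r$ occurring in $\Lambda$ has at most three one-vertex extensions occurring in $\Lambda$. Their total weight is at most $0.99(w[\pi]+\beta)$.

Hence at most $3^j$ prefixes of length $j$ occur. Their total weight $M_j$ satisfies $M_0\le3$ and $M_{j+1}\le0.99(M_j+3^j\beta)$, so $M_r\le\xi/4$.

If $(\pi,i)\in\Lambda$, then $w_{(\pi,i)}\le1/m+\sigma\le2/m$. Also $w_{(\pi,i')}>1/(2m)$ for every $i'<i$, so $i\le1+2m\,w[\pi]$. Summing over $\pi$ gives $|\Lambda|\le3^r+2mM_r\le\xi m$. ∎

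### B.3 Proof of Lemma 6

Write the labels as binary strings of length $b'=\Theta(b)$. Let $q$ be the least power of $p$ with $q\ge pb'$. Regard each string $u$ as the coefficient vector of a polynomial over $\mathbb F_q$ of degree less than $b'$.

The ground set is $\mathbb F_q\times\mathbb F_q\times\mathbb F_p$, with $k=q^2$ blocks indexed by the first two coordinates. Using the trace $\mathrm{Tr}:\mathbb F_q\to\mathbb F_p$, put
$$E_{a,c}=\{(a,z,\mathrm{Tr}(zc)):z\in\mathbb F_q\},\qquad A_u=\bigcup_{a\in\mathbb F_q}E_{a,u(a)}.$$
Each $A_u$ has one element in every block. For $c\ne c'$, we have $|E_{a,c}\cap E_{a,c'}|=q/p$. So $|A_u\cap A_{u'}|\le b'q+q^2/p\le2k/p$ for $u\ne u'$.

For any sets $X_i$ and any $y\in[0,1]^n$,
$$\sum_iy(X_i)\le y\Big(\bigcup_iX_i\Big)+\sum_{i<i'}|X_i\cap X_{i'}|.\tag{6}$$
Any $3m$ or fewer of the sets $A_u$ therefore have total weight at most $2k+9m^2k/p<3k$. Both bounds on $H(y)$ follow.

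To list $H(y)$, call $a\in\mathbb F_q$ *crowded* if the elements with first coordinate $a$ have weight above $8mq$. At most $q/(4m)$ values are crowded. Let
$$\Gamma=\{(a,c):a\text{ is not crowded and }y(E_{a,c})\ge q/(2m)\}.$$
If one value $a$ occurred in $18m^2$ pairs of $\Gamma$, then (6) would give $9mq\le8mq+162m^4q/p$, which is false. Thus $|\Gamma|\le18m^2q$.

For $u\in H(y)$, at least $q/(2m)$ values of $a$ satisfy $y(E_{a,u(a)})\ge q/(2m)$. So the graph of $u$ contains at least $q/(4m)$ points of $\Gamma$. This exceeds $\sqrt{b'|\Gamma|}$ because $q>288m^4b'$. Lemma 16 lists all candidates, and we test each one. ∎

### B.4 Proof of Theorem 7

Let $\Psi(z)=10z^3-15z^4+6z^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This is a twice continuously differentiable distribution function. Let $N_u$, for $u\in U$, be independent with distribution function $\Psi$, and let $\lambda=\sigma/(6m)$.

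For $t(y)\le2$, define
$$w_u=\frac{y(A_u)}k,\qquad\bar w_u=\Big(w_u-\frac1m\Big)_+,\qquad W_u=\lambda\Big(\Big\lfloor\frac{w_u-1/m}\lambda-N_u\Big\rfloor\Big)_+.$$
Both $\bar w$ and $W$ are supported on $H(y)$, and $0\le\bar w_u-W_u\le2\lambda$. By Lemma 6, $\|W\|_1\le\|\bar w\|_1\le3$ and $\|W-\bar w\|_1\le\sigma$. Set
$$G(y)=\Psi(3-2t(y))\;\mathbb E\,\mathbf 1_{A_{\ell(W)}},$$
and set $G(y)=0$ for $t(y)>2$. The first factor is $1$ for $t(y)\le1$ and $0$ for $t(y)\ge3/2$.

*(i)* Only the smoothness claims remain. Near a point $y^0$ with $t(y^0)<2$, only the fewer than $3m$ labels of $H(y^0)$ can have $W_u\ne0$. Each such $W_u$ takes at most $1+1/\lambda$ values, with
$$\Pr[W_u\ge j\lambda]=\Psi\Big(\frac{w_u-1/m}\lambda-j\Big)\qquad(j\ge1).$$
Locally, $G_i$ is therefore a sum of at most $(1+1/\lambda)^{3m}$ products of at most $3m$ factors. Each factor is a function of one linear form with coefficients in $\{0,1/k\}$. That function and its first two derivatives are continuous and bounded in terms of $\xi$ alone. The product rule gives the claimed bounds.

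*(ii)* List $H(y)$ and evaluate this finite sum and its derivatives.

*(iii)* If $H(y)$ contains an unsafe label, we find an end. Otherwise, apply Lemma 5 to $\bar w$. Every possible value of $\ell(W)$ lies in a set $\Lambda$ of at most $\xi m$ labels, each with $w_u\le\bar w_u+1/m\le3/m$. Since $G(y)$ is a convex combination of the vectors $\mathbf 1_{A_u}$ with $u\in\Lambda$, (3) follows. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Proposition 8

Fix $x_0\in\mathcal K$ and let $\mu=\epsilon/R^2$. For $y\in\mathcal C$, let $x(y)$ minimize $f(x,y)+\frac\mu2\|x-x_0\|^2$ over $\mathcal K$, and let $\Phi(y)$ be the minimum. By strong convexity, $x(\cdot)$ is $(L/\mu)$-Lipschitz. With $L'=L+L^2/\mu$, all $y,y'\in\mathcal C$ satisfy
$$\Phi(y')-\Phi(y)\ge f(x(y'),y')-f(x(y'),y)\ge\langle\nabla_yf(x(y),y),y'-y\rangle-L'\|y'-y\|^2.$$

Given $y$, use projected gradient descent to find $\hat x\in\mathcal K$ within distance $\epsilon/(2LR)$ of $x(y)$. Then $f(\hat x,y)\le\min_xf(x,y)+\epsilon$. Let $y'$ maximize $\langle\nabla_yf(\hat x,y),y'-y\rangle$ over $\mathcal C$.

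If this maximum is at most $\epsilon$, then $(\hat x,y)$ is the required equilibrium by (1). Otherwise $\langle\nabla_yf(x(y),y),y'-y\rangle\ge\epsilon/2$. Moving a fraction $\epsilon/(4L'R^2)$ of the way to $y'$ then increases $\Phi$ by at least $\epsilon^2/(16L'R^2)$. Since $\Phi$ varies by at most $LR$, the process stops after polynomially many steps. ∎

### C.2 Proof of Proposition 9

Let $v(x,y)=\int_0^1e^{\gamma(z-1)}\nabla_yf(x,zy)\,dz$, and let $\mathcal P$ denote Euclidean projection. Consider the Lipschitz map
$$(x,y)\mapsto\big(\mathcal P_{\mathcal K}(x-\nabla_xf(x,y)),\;\mathcal P_{\mathcal C}(y+v(x,y))\big).$$
If it moves $(x,y)$ by at most $\epsilon/(L+R)$, the optimality conditions of the projections give
$$\langle\nabla_xf(x,y),x-x'\rangle\le\epsilon,\qquad\langle v(x,y),y'-y\rangle\le\epsilon$$
for all feasible $x'$ and $y'$. By convexity and (2), $(x,y)$ is a $(1-e^{-\gamma},\epsilon)$-equilibrium. Brouwer's theorem gives existence with $\epsilon=0$. Lemma 17 gives the reduction, after replacing the integral by a Riemann sum with polynomially many terms.

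For the last claim, take a large integer $N$ and let $\mathcal C$ be the probability simplex in dimension $n=N^2$. Let $\psi(0)=0$, and let $\psi'$ equal $\gamma$ on $[0,1/N]$, equal $1$ on $[2/N,1]$, and be linear in between. The minimizer chooses a distribution $x$ over sets $Z\subseteq[n]$ of size $N$, and
$$f(x,y)=\mathbb E_{Z\sim x}\Big[1-\prod_{i\notin Z}(1-\psi(y_i))\Big].$$
Since $\gamma\le\psi'\le1$, Assumption 2 holds.

For every $x$, a uniformly random vertex of $\mathcal C$ earns at least $(1-1/N)(1-2/N)$. For every $y$, let $Z$ consist of its $N$ largest coordinates. The others are at most $1/N$, so they satisfy $1-\psi(y_i)\ge(1-\gamma/N)^{Ny_i}$. Hence $\min_xf(x,y)\le1-(1-\gamma/N)^N$. An $(\alpha,\epsilon)$-equilibrium would imply
$$\alpha(1-1/N)(1-2/N)\le1-(1-\gamma/N)^N+2\epsilon,$$
which fails for large $N$ and small $\epsilon$. ∎

### C.3 Proof of Lemma 11

Let $P(z)=(z+\zeta)^2/(4\zeta)$ for $|z|\le\zeta$, and $P(z)=z_+$ otherwise. Then $P(z)\ge z_+$, $0\le P'\le1$, $P''\le1/(2\zeta)$ almost everywhere, and $P(z)-P(-z)=z$.

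For $(a,s)\in[0,1]^2$, write $z=\tau-s-2\zeta$ and define
$$h_\tau(a,s)=\varphi(a+s)+\zeta(s-\tau)_+^2+az+\min\{a,\zeta^2\}P(-z).$$
Extend $h_\tau$ to $\mathbb R_+^2$ by clipping each argument at $1$.

*(a)* On the square, $\partial_ah_\tau$ equals $\varphi'(a+s)+P(z)$ for $a<\zeta^2$, and $\varphi'(a+s)+z$ for $a>\zeta^2$. It lies in $[0,3]$ because $-1-2\zeta\le z\le1$, and it is nonincreasing in both variables. Also,
$$\partial_sh_\tau=\varphi'(a+s)+2\zeta(s-\tau)_+-a+\min\{a,\zeta^2\}P'(-z)\in[0,3].$$
Its derivative in $s$ is at most $-4\zeta+2\zeta+\zeta/2<0$. Clipping preserves the properties in (a), since $h_\tau$ is nondecreasing. As $h_\tau(0,0)=0$, the range lies in $[0,6]$.

*(b), (c)* For $a\le\zeta^2$,
$$h_\tau(a,s)=\varphi(a+s)+\zeta(s-\tau)_+^2+aP(z).$$
This proves (b) in that range, and monotonicity extends it to larger $a$. Under the conditions of (c), we have $z\le-\zeta$ and the last two terms vanish.

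*(d)* We have $h_\tau(a,s)\ge h_\tau(a,0)\ge(1+8\zeta)a+(\tau-2\zeta)a$. ∎

### C.4 Proof of Lemma 12

**Part (i).** By Lemma 11(a), the set function $I\mapsto h_\tau(\nu|I\cap B|,\nu|I\cap Q|)$ is monotone and submodular. The first term of (4) is its multilinear extension evaluated at $(y_{i_1},\dots,y_{i_D})$. By the chain rule, this term is monotone DR-submodular in $y$, even if indices repeat.

The last term of (4) vanishes for $t(y)\ge3/2$. Since $\delta\nu DC\le\zeta/14$, its first and second partial derivatives have absolute values at most $\zeta/(14k)$ and $\zeta/(14k^2)$. For $t(y)\le3/2$, the last term of (5) has first partial derivatives at least $\zeta/(7k)$ and second ones at most $-\zeta/(8k^2)$. Hence $f(x,\cdot)$ is monotone DR-submodular.

The payoff is linear in $x$ on $\mathcal K$. Its coefficients and their first two derivatives in $y$ are bounded by constants. So $f$ is bounded and $L,R=n^{O(1)}$.

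Finally, the derivative $\partial_i\partial_j$ of the first term of (4) receives a contribution of absolute value at most $12$ from each ordered pair of distinct slots holding $i$ and $j$. The expected number of such pairs is at most $D^2/n^2$. So all second partial derivatives of $f$ in $y$ are $O(1/k^2)$.

**Part (ii).** Write $g=G(y)$, with support $J$. For $v\in[0,1]^n$ and $X\subseteq[D]$, put $v_T(X)=\nu\sum_{l\in X}v_{i_l}$, and abbreviate $v_T=v_T([D])$.

*Step 1: typical samples.* The random variable $v_T$ has mean $(1-\zeta)\|v\|_1/k$ and variance at most $p^2/D$. Call $T$ *typical* if
$$y_T\le1,\qquad1-2\zeta\le g_T\le1,\qquad(\mathbf 1_J)_T\le2\xi m,$$
$$(y\odot\mathbf 1_J)_T\le\zeta^2,\qquad(y\odot g)_T\le6/m.$$
By (3) and $\|g\|_1=k$, the means satisfy these inequalities with slack bounded below in terms of $\zeta$ alone. By Chebyshev's inequality, we can fix $D$, depending only on $\zeta$, so that $T$ is typical with probability at least $1-\zeta$ and $12\sqrt\nu\le\delta\zeta$.

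Fix a typical $T$ for Steps 2–4. For an action $\omega=(B,Z,\tau)$, write
$$a=y_T(B),\qquad s=y_T(Q),\qquad c=\eta\nu|Z|,\qquad\theta=g_T([D]\setminus B),$$
and put $\bar\phi(\omega)=h_\tau(a,s)+c+\delta\theta$. The two random arguments of $h_\tau$ in (4) have means $a,s$ and variances at most $\nu$. Therefore
$$|\phi_T(\omega,y)-\bar\phi(\omega)|\le6\sqrt\nu\le\delta\zeta/2.\tag{7}$$

*Step 2: a lower bound for every action.* Define
$$\Phi=\min_{Z'\subseteq[D]}\Big[\varphi\big(y_T([D]\setminus Z')\big)+\eta\nu|Z'|\Big].$$
Take $Z'=\varnothing$, $Z'=Z$ and $Z'=Z\cup B$ in turn. Since $\eta\nu|B|\le2\xi m\eta=\zeta^2$, we obtain
$$\Phi\le1+8\zeta,\qquad\Phi\le\varphi(a+s)+c,\qquad\Phi\le\varphi(s)+c+\zeta^2.\tag{8}$$
Combine Lemma 11(b) with the second bound if $a\le\zeta^2$. Otherwise, combine it with the third bound and $\varphi'\ge1$. In both cases,
$$\bar\phi(\omega)\ge\Phi+\zeta(s-\tau)_+^2+\delta\theta.\tag{9}$$

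*Step 3: an action that nearly attains the bound.* Let $Z^*$ attain $\Phi$. Removing a slot $l$ from $Z^*$ saves $\eta\nu$ and raises $\varphi$ by at most $2\nu y_{i_l}$. So $y_{i_l}\ge\eta/2$ for all $l\in Z^*$, and
$$g_T(Z^*)\le\frac2\eta\,(y\odot g)_T\le\frac{12}{\eta m}=\zeta.$$
Take $B^*=\{l\notin Z^*:i_l\in J\}$, and let $\tau^*$ be the resulting $s$ rounded up to a multiple of $\zeta$. By typicality, $\omega^*=(B^*,Z^*,\tau^*)$ is an action with $a\le\zeta^2$ and $\theta=g_T(Z^*)$. Lemma 11(c) gives
$$\bar\phi(\omega^*)\le\Phi+\delta\zeta.\tag{10}$$

*Step 4: nearly optimal actions favor $g$.* Let $\mathrm{reg}=\phi_T(\omega,y)-\min_{\omega'}\phi_T(\omega',y)$, and suppose $\mathrm{reg}\le\delta\zeta$. By (7) and (10), both $\phi_T(\omega,y)$ and $\bar\phi(\omega)$ are at most $\Phi+3\delta\zeta$. Then (9) gives
$$\theta\le3\zeta,\qquad s\le\tau+\sqrt{3\delta}\le\tau+\zeta.$$
The third bound in (8) now yields $\Phi\le\tau+c+12\zeta$. Adding the first bound gives
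$$2\phi_T(\omega,y)\le1+\tau+c+21\zeta.\tag{11}$$
On the other hand, $g_T(B)=g_T-\theta\in[1-5\zeta,1]$. The variance estimate behind (7) also applies at the point $g$, because $g_T\le1$. By Lemma 11(d),
$$\phi_T(\omega,g)\ge(1+\tau)(1-5\zeta)+c-6\sqrt\nu\ge1+\tau+c-11\zeta.\tag{12}$$

*Step 5: averaging.* Draw $T$ uniformly and $\omega\sim x_T$. The minimizer's problem separates over samples, so the hypothesis says that $\mathbb E\,\mathrm{reg}\le\epsilon=\delta\zeta^2$. By Markov's inequality, with probability at least $1-2\zeta$ the sample is typical and $\mathrm{reg}\le\delta\zeta$.

On this event, (11) and (12) give $2\phi_T(\omega,y)-\phi_T(\omega,g)\le32\zeta$. Off this event, we use $\phi_T(\omega,g)\ge0$ and $\phi_T(\omega,y)\le7+\mathrm{reg}$. The latter holds because an action with $B=Z=\varnothing$ costs at most $6+\delta p\le7$. The last term of (5) is at most $\zeta/2$ at $y$. Altogether,
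$$2f(x,y)-f(x,g)\le32\zeta+28\zeta+2\epsilon+\zeta\le62\zeta.$$
Finally, (12) gives $f(x,g)\ge(1-2\zeta)(1-11\zeta)\ge1/2$. ∎

### C.5 Proof of Corollary 13

Let $f(x,S)$ be (5) evaluated at $\mathbf 1_S$. It is monotone and submodular in $S$, and a query at $S$ costs $O(1)$ evaluations.

In both cases, $\mathbf 1_S$ arises from $y$ by rounding at most $n$ groups of coordinates independently. Each rounding preserves the mean and moves the point by at most $2$ in $\ell_1$. By Taylor's theorem and Lemma 12(i), it changes the expected payoff by $O(1/k^2)$. Hence $|\hat f-f|=O(1/k)$ on $\mathcal K\times\mathcal C$.

For large $b$, this is at most $\epsilon/4$. Every $(\alpha,\epsilon/2)$-equilibrium of $\hat f$ is then an $(\alpha,\epsilon)$-equilibrium of $f$, and yields an end. ∎

### C.6 Proof of Theorem 14

Fix a small rational $\zeta>0$. Define $\psi_1,\psi_2$ on $[0,1]$, both vanishing at $0$, as follows.

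- $\psi_1'$ rises linearly from $\gamma$ to $1$ on $[0,\zeta]$, and then equals $1$.
- $\psi_2'$ equals $1$ on $[0,1-\zeta]$, and then rises linearly to $1/\gamma$.

Put $M=\psi_2(1)+\gamma^{-2}$. Since $\psi_1(1)<1$ and $\psi_2(1)<M$, we can let both derivatives fall linearly to zero beyond $1$, and stay there, while keeping $\psi_1\le1$ and $\psi_2\le M$. Then
$$h(a,s)=M-(1-\psi_1(a))(M-\psi_2(s))$$
is nonnegative, monotone and $\gamma$-weakly DR-submodular on $\mathbb R_+^2$.

Let $\chi(a)=h(a,1-a)$ on $[0,1]$. Its derivative is
$$\chi'(a)=\psi_1'(a)(M-\psi_2(1-a))-\psi_2'(1-a)(1-\psi_1(a)).$$
The first product is nondecreasing, the second is nonincreasing, and $\chi'(0)=0$. So $\chi$ is convex and nondecreasing. Moreover,
$$\chi(0)\le1+\zeta/\gamma,\qquad\chi(a)\ge M\psi_1(a)\ge(1+\gamma^{-2})(a-\zeta).$$

Let $L_\zeta$ be a Lipschitz constant of $\chi'$. For $\xi\le\zeta/3$, put $\chi_0(a)=\chi((a-3\xi)_+)-\chi(a)$, extended along its tangent beyond $1$. Its derivative is Lipschitz and satisfies $|\chi_0'|\le3\xi L_\zeta$. Take $G$ from Theorem 7. With $a=\langle x,y\rangle/k$, define
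$$f(x,y)=h(a,t(y)-a)+\chi_0(a)+\zeta t(y)+\frac\delta k\langle\mathbf 1-x,G(y)\rangle.$$

The first term is monotone $\gamma$-weakly DR-submodular in $y$, because both its arguments are linear forms with nonnegative coefficients. The sum of the other three terms has partial derivatives in $[(\zeta-\theta)/k,(\zeta+\theta)/k]$, where $\theta=3\xi L_\zeta+\delta pC$. Choose $\xi$, and then $\delta\le1$, so small that $\zeta-\theta\ge\gamma(\zeta+\theta)$. Then $f(x,\cdot)$ is monotone $\gamma$-weakly DR-submodular, and it is nonnegative because $f(x,0)\ge0$.

For $y\in\Delta_p^k$, we have $t(y)=1$ and
$$f(x,y)=\chi((a-3\xi)_+)+\zeta+\frac\delta k\langle\mathbf 1-x,G(y)\rangle,$$
which is convex in $x$. Thus Assumption 2 holds with polynomial $L$ and $R$, and $f$ is bounded by a constant.

Let $\epsilon=\delta\zeta$, and suppose that $y\in\Delta_p^k$ is evaded. By (3), the reply $\mathbf 1_J$ costs exactly $\chi(0)+\zeta$. Hence every $\epsilon$-best response $x$ satisfies
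$$f(x,y)\le1+\zeta/\gamma+2\zeta,\qquad\langle x,G(y)\rangle/k\ge1-\zeta.$$
The second inequality gives $f(x,G(y))\ge\chi(1-2\zeta)\ge(1+\gamma^{-2})(1-3\zeta)$. Since $\alpha(1+\gamma^{-2})>1$, the pair $(x,y)$ is not an $(\alpha,\epsilon)$-equilibrium when $\zeta$ is small enough. Every equilibrium therefore yields an end, and we conclude as in Theorem 10. ∎

### C.7 Proof of Proposition 15

Define $\mu$, $x(Y)$ and $\Phi(Y)$ as in Appendix C.1, using the payoff $\mathbb Ef(x,Y)$. Given $Y$, find $\hat x\in\mathcal K$ within distance $\epsilon/(8L)$ of $x(Y)$. This is an $\epsilon$-best response.

Run projected ascent along the boosted gradient of $f(\hat x,\cdot)$, as in Zhang et al. (2024). By (2) and the standard regret bound, after polynomially many steps its best iterate $y'$ satisfies
$$f(\hat x,y')\ge(1-e^{-\gamma})\max_{y\in\mathcal C}f(\hat x,y)-\epsilon/2.$$
If $f(\hat x,y')\le\mathbb Ef(\hat x,Y)+\epsilon/2$, then $(\hat x,Y)$ is the required equilibrium.

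Otherwise $f(x(Y),y')-\mathbb Ef(x(Y),Y)\ge\epsilon/4$. Replace $Y$ by $y'$ with probability $\lambda=\epsilon\mu/(32L^2)$. This moves $x(Y)$ by at most $2L\lambda/\mu$, so $\Phi$ increases by at least
$$\frac{\lambda\epsilon}4-\frac{4L^2\lambda^2}\mu=\frac{\epsilon^2\mu}{256L^2}.$$
Since $\Phi$ varies by at most $LR$, there are polynomially many rounds. ∎
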